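# Replicable Raffle Pricing for Subadditive Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend replicable online pricing from one item to combinatorial auctions with $m$ items and independent, monotone subadditive buyers whose values lie in a finite set $\mathcal X$. The main step is a new posted-price mechanism, a *raffle*. Each item has a roll of numbered tickets, all tickets have the same fixed price, and the winning numbers are drawn from a public list of $\tilde O(m/\epsilon^2)$ vectors. If buyers are risk neutral and learn nothing about the draw before buying, some raffle is $(1/6-\epsilon)$-competitive in every arrival order.

For a known order, a fixed tie-breaking rule and constant $\epsilon$, we show that a $(1/7-\epsilon)$-competitive mixture of a raffle and a grand-bundle price can be learned $\rho$-replicably from $\tilde O((m^4+(\log^*|\mathcal X|)^3)/\rho^2)$ samples per buyer. This bound depends on neither the number of buyers nor the magnitude of the values. The learner is not computationally efficient. We also prove that, for every constant ratio and small $\rho$, replicably learning an arbitrary online policy takes $\Omega(m/\rho^2)$ samples in the worst case, and $\Omega(\log^*|\mathcal X|)$ samples on suitable ground sets.

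## 1 Introduction

A decision based on data is easier to trust if someone else can collect new data and reach the same decision. This matters especially when the decision is a rule for allocating public resources. Many rules may perform equally well while favoring different participants, so an auditor will want to know that the choice among them did not depend on a convenient sample.

Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] formalized this requirement. An algorithm $\mathcal A$ with random seed $r$ is *$\rho$-replicable* if, for every input distribution and independent samples $S_1,S_2$ from it,

$$\Pr_{S_1,S_2,r}[\mathcal A(S_1;r)=\mathcal A(S_2;r)]\ge 1-\rho .$$

Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi [BBE⁺25] brought this notion to *prophet inequalities*, where buyers with independent random values arrive online and the seller competes with the best allocation in hindsight. For one item and values in a finite set $\mathcal X$, they learn a $(1/2-\epsilon)$-competitive price replicably from $\mathrm{poly}(\log^*|\mathcal X|)$ samples. They also show that learning such a price requires a dependence on $\log^*|\mathcal X|$, and they ask about other pricing problems.

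We study this question for *subadditive combinatorial auctions*, the standard general model of buyers without complementarities. Here it is not clear what should be replicated. The best guarantee we know of for static item prices is $\Omega(1/\log\log m)$ [DKL20]. Correa and Cristi [CC23] resolved a long-standing problem by obtaining the ratio $1/6-\epsilon$, but their policy specifies a distribution of scores for every possible valuation and does not post prices. The general conversion to prices [BHK⁺24] produces dynamic menus over exponentially many bundles. The constant-competitive algorithm of Chawla and Dang [CD26] needs only one sample, but the sampled valuations are part of its policy.

We show that selling lottery tickets gives a small mechanism with a constant ratio. In a *raffle*, each item has a roll of tickets numbered $1,\dots,L$, and each ticket costs $c$. An arriving buyer takes as many tickets as she likes from the front of each roll. The seller publishes $K$ vectors, each containing a winning number for every item, and secretly draws one of them uniformly before the sale. A buyer receives an item as soon as she has bought its winning ticket.

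We assume throughout that buyers maximize expected value minus payment and have no information about the draw when they buy. In particular, they may know the earlier valuations and purchases, but not who won what. Viewed as a direct online mechanism, a raffle is truthful in expectation. For $K=1$ it is an ordinary static item pricing.

### 1.1 Our contribution

In all our results the valuations are independent, monotone and subadditive, and take values in a known finite set $\mathcal X$. Our first result shows that a single ticket price attains the ratio of Correa and Cristi.

**Theorem 1.** *For every $\epsilon\in(0,1/6)$ and every instance with $m$ items, there is a raffle with $L=O(m/\epsilon^2)$ and $K=O(m\epsilon^{-2}\log(m/\epsilon))$ that is $(1/6-\epsilon)$-competitive. This holds even if the order and the tie-breaking are chosen adaptively by an adversary who sees neither the draw nor the valuations of buyers yet to arrive.*

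To our knowledge, this is the first constant-competitive mechanism for subadditive buyers that posts static anonymous prices and has a description of polynomial size, even with known distributions. A variant in which tickets are priced individually and may be bought in any combination has ratio $1/24-\epsilon$ (Remark 7).

From [CC23] we take the use of a fixed point and the symmetry among three independent vectors, which is the source of the constant $1/6$. In a posted-price mechanism, however, buyers react to the published list, and this destroys independence. We choose the list so that each entry has the same law as the vector of first unsold tickets. That vector has entropy at most $m\ln L$, so it is almost independent of a random entry of a longer list.

A raffle is small enough to be selected replicably, which gives our main result.

**Theorem 2.** *Let $\epsilon,\rho,\beta\in(0,1/7)$. Assume that the arrival order is fixed in advance and belongs to a known set $\Pi$, and that ties are broken by a fixed public rule. There is a $\rho$-replicable algorithm that takes*

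$$\tilde O\!\left(\frac{m^4\log(2|\Pi|)+(\log^*|\mathcal X|)^3}{\rho^2}\right)\cdot\mathrm{poly}(1/\epsilon)$$

*samples from each buyer and outputs a raffle and a price for the grand bundle. With probability at least $1-\beta$, running the raffle with probability $6/7$ and posting the bundle price otherwise is $(1/7-\epsilon)$-competitive for every order in $\Pi$.*

Here $\tilde O$ hides factors polylogarithmic in $m$, $\log^*|\mathcal X|$, $1/\rho$ and $1/\beta$. For a known order the bound is independent of the number $N$ of buyers. Allowing all orders costs a factor $O(N\log N)$. The guarantee is purely multiplicative, even when most of the optimum comes from values too rare to appear in the sample. We make no claim about running time.

One sample suffices for a constant ratio without replicability [CD26]. With replicability, both $m$ and $\log^*|\mathcal X|$ must appear, whatever form the policy takes. The next two theorems concern a known order and failure probability $\beta=1/20$.

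**Theorem 3.** *For every $\alpha\in(0,1]$ there is an $N$ such that, for all sufficiently large $m$ and all $\rho\le1/20$, learning an $\alpha$-competitive online policy $\rho$-replicably requires $\Omega_\alpha(m/\rho^2)$ samples. This holds for $N$ additive buyers with item values in $\{0,2,4,\dots,2^N\}$.*

**Theorem 4.** *For every $\alpha\in(0,1]$ there are an $N$ and ground sets $\mathcal X$ of every sufficiently large size for which learning an $\alpha$-competitive online policy $(1/20)$-replicably requires $\Omega_\alpha(\log^*|\mathcal X|)$ samples. This holds for one item and $N$ buyers who need not be identically distributed.*

The lower bound of [BBE⁺25] applies to i.i.d. buyers but only to a single threshold, whereas Theorem 4 covers all policies. For a known order, any fixed ratio below $1/7$ and small constant $\rho$ and $\beta$, the worst-case sample complexity is therefore $(m+\log^*|\mathcal X|)^{\Theta(1)}$.

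**Map of the paper.** Section 2 defines the model and states two replicable subroutines. Section 3 constructs the raffle, and Section 4 learns it. Section 5 contains the lower bounds. The Appendix discusses further related work and proves the selection lemma.

## 2 Preliminaries

**Notation and setting.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$, and $|q|$ for the sum of the coordinates of a nonnegative vector $q$. The finite set $\mathcal X\subseteq\mathbb R^{\ge0}$ contains $0$. A *valuation* is a monotone function $v:2^{[m]}\to\mathcal X$ with $v(\emptyset)=0$ and $v(A\cup B)\le v(A)+v(B)$.

The profile $v=(v_1,\dots,v_N)$ is drawn from $D=D_1\times\dots\times D_N$. Let $\mathrm{Opt}(v)$ be the maximum of $\sum_i v_i(A_i)$ over disjoint bundles $A_1,\dots,A_N$, and let $\mathrm{OPT}=\mathbb E[\mathrm{Opt}(v)]$. We fix an optimal allocation for each profile.

An *online policy* sees the valuations one at a time and irrevocably gives each buyer some of the remaining items. It may be randomized. It is *$\alpha$-competitive* if its expected welfare is at least $\alpha\,\mathrm{OPT}$. As in [BBE⁺25], we require the learned policy itself to be competitive.

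**Definition 1 (Replicable learner).** *An $(\alpha,\rho,\beta)$-learner with sample complexity $n$ receives $n$ independent profiles from $D$. For every $D$, it is $\rho$-replicable and outputs an $\alpha$-competitive policy with probability at least $1-\beta$.*

**Definition 2 (Raffle).** *A raffle consists of a price $c>0$ and a list $P=(w^1,\dots,w^K)$ of vectors in $[L]^m$. Its state $q\in\{0,\dots,L\}^m$ counts the tickets sold and starts at $0$. A buyer $i$ who arrives at state $q$ moves it to a state $q'\ge q$ maximizing her utility*

$$\frac1K\sum_{k=1}^K v_i\big(\{j: q_j<w^k_j\le q'_j\}\big)-c\,|q'-q| .$$

*She pays $c|q'-q|$ and receives $\{j:q_j<w^k_j\le q'_j\}$, where the index $k$ is uniform in $[K]$ and common to all buyers.*

The *welfare* of a run is the total value received, averaged over $k$. Utilities are nonnegative because $q'=q$ is allowed, and for each $k$ the bundles are disjoint. Hence every run satisfies

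$$\text{revenue}\le\text{welfare}\le\mathrm{Opt}(v).\tag{1}$$

An *adversary* knows $D$ and the raffle. It names the next buyer based on the earlier valuations and purchases, then sees her valuation and picks one of her optimal purchases. Every buyer arrives exactly once. There are finitely many deterministic adversaries, and randomized ones are mixtures of these.

**Approximate median and selection.** We use two replicable subroutines. The first is due to Bun et al. [BGH⁺23]; see [BBE⁺25, Lemma 2] and the bound that follows it.

**Lemma 3.** *Let $Y$ be a random variable on a known finite ordered set $\mathcal Y$. There is a $\rho$-replicable algorithm that takes $\tilde O(\rho^{-2}\log^2(1/\beta)(\log^*|\mathcal Y|)^3)$ samples and, with probability at least $1-\beta$, outputs $\tau\in\mathcal Y$ with $\Pr[Y\le\tau]\ge1/4$ and $\Pr[Y\ge\tau]\ge1/4$.*

The second combines the exponential mechanism [MT07] with correlated sampling, as in [GKM21, BGH⁺23]. We prove the version we need in Appendix B.

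**Lemma 4.** *Let $\mathcal P$ be a finite set and $\gamma,\rho,\beta\in(0,1)$. Let $u(Z,P)\in[0,1]$ be a known function of a sample $Z$ and of $P\in\mathcal P$, and put $U(P)=\mathbb E[u(Z,P)]$. There is a $\rho$-replicable algorithm that takes $O(\gamma^{-2}\rho^{-2}\log^2(2|\mathcal P|/\beta))$ samples and, with probability at least $1-\beta$, outputs $P$ with $U(P)\ge\max U-\gamma$.*

The standard probabilistic inequalities used below can be found in [BLM13].

## 3 Raffle Pricing

In this section we prove Theorem 1. Subadditivity enters only through the next lemma, a compact form of the symmetry argument of [CC23].

**Lemma 5.** *Let $x,w,z$ be i.i.d. random vectors in $[L]^m$. For every valuation $v$ and every $O\subseteq[m]$,*

$$\mathbb E\big[v(\{j\in O: x_j\le w_j\le z_j\})\big]\ge v(O)/6 .$$

*Proof.* Permuting $x,w,z$ gives six sets with the same distribution. Their union is $O$, since any three numbers can be sorted. By subadditivity their values sum to at least $v(O)$. $\square$

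**Lemma 6.** *For every $D$, $c>0$, $L$ and $K$, there is a list $P\in([L]^m)^K$ whose expected welfare against every adversary is at least*

$$\Big(\frac16-\delta-\kappa\Big)\mathrm{OPT}-cm,\qquad\text{where }\ \delta=\sqrt{\frac{m\ln L}{2K}},\quad\kappa=\frac{\mathrm{OPT}}{cL}.$$

*Proof.* For each list $P$, fix a deterministic adversary that minimizes its expected welfare. All runs below use this adversary. Let $Q(P,v)$ be the final state on profile $v$, and define $x(P,v)\in[L]^m$ by

$$x_j(P,v)=\min\{Q_j(P,v)+1,\,L\}.$$

Unless roll $j$ sells out, $x_j$ is its first unsold ticket. By (1) and Markov's inequality, for every $P$ the probability that some roll sells out is at most $\Pr[\mathrm{Opt}(v)\ge cL]\le\kappa$.

**Fixed point.** For a distribution $\mu$ on $[L]^m$, let $F(\mu)$ be the law of $x(P,v)$ when $P\sim\mu^K$ and $v\sim D$ are independent. Explicitly,

$$F(\mu)(y)=\sum_{P=(w^1,\dots,w^K)}\Pr_v[x(P,v)=y]\prod_{k=1}^K\mu(w^k).$$

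This is a polynomial map from a simplex to itself, so Brouwer's theorem gives a $\mu$ with $F(\mu)=\mu$. From now on $P\sim\mu^K$. It suffices to prove the welfare bound on average over $P$.

**Near independence.** Write $x=x(P,v)$. The entries of $P$ are independent, so the mutual informations satisfy

$$\sum_{k=1}^K I(w^k;x)\le I(P;x)\le m\ln L .$$

Both $x$ and $w^k$ have law $\mu$. By Pinsker's inequality, the law of $(x,w^k)$ is within total variation distance $\sqrt{I(w^k;x)/2}$ of $\mu\times\mu$. Averaging over $k$ and using concavity of the square root, for an independent uniform index $k$ we obtain

$$d_{\mathrm{TV}}\big(\mathrm{law}(x,w^k),\ \mu\times\mu\big)\le\delta .\tag{2}$$

**Utility.** Draw $v'\sim D$ and $z\sim\mu$, independently of each other and of everything else. Fix a buyer $i$. Let $O_i$ be her bundle in the optimal allocation for $(v_i,v'_{-i})$.

Consider a second run with the same list on the profile $(v'_i,v_{-i})$. Let $x^{(i)}=x(P,(v'_i,v_{-i}))$, and let $B_i$ be the event that a roll sells out in this run. The two runs agree until buyer $i$ is named, so she meets the same state $q$ in both. States only increase, so outside $B_i$ we have $q_j<x^{(i)}_j$ for all $j$.

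One option for buyer $i$ is to buy, for each $j\in O_i$, all unsold tickets numbered at most $z_j$. Outside $B_i$, this wins item $j\in O_i$ whenever $x^{(i)}_j\le w^k_j\le z_j$. Her actual utility $u_i$ is the maximum over all options. Thus, for every realization,

$$u_i\ge\frac1K\sum_{k=1}^K v_i\big(\{j\in O_i:x^{(i)}_j\le w^k_j\le z_j\}\big)-v_i(O_i)\mathbb 1\{B_i\}-c\sum_{j\in O_i}z_j .$$

Condition on $(v_i,v'_{-i})$. This fixes $v_i$ and $O_i$, and it is independent of $(P,v'_i,v_{-i},z)$. By (2), the conditional law of $(x^{(i)},w^k,z)$ is within distance $\delta$ of $\mu^3$. Also, $B_i$ has conditional probability at most $\kappa$. Each summand in the first term lies in $[0,v_i(O_i)]$, so Lemma 5 gives

$$\mathbb E[u_i]\ge\Big(\frac16-\delta-\kappa\Big)\mathbb E[v_i(O_i)]-c\sum_{j=1}^m\Pr[j\in O_i]\,\mathbb E[z_j].$$

Each profile $(v_i,v'_{-i})$ has law $D$. Therefore $\sum_i\mathbb E[v_i(O_i)]=\mathrm{OPT}$ and $\sum_i\Pr[j\in O_i]\le1$, and

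$$\sum_i\mathbb E[u_i]\ge\Big(\frac16-\delta-\kappa\Big)\mathrm{OPT}-c\,\mathbb E|z| .\tag{3}$$

**Revenue.** The revenue is $c|Q|\ge c|x|-cm$, and $\mathbb E|x|=\mathbb E|z|$ because $\mu$ is a fixed point. Welfare is total utility plus revenue, so adding this bound to (3) proves the lemma. $\square$

*Proof of Theorem 1.* We may assume $\mathrm{OPT}>0$. Apply Lemma 6 with

$$c=\frac{\epsilon\,\mathrm{OPT}}{3m},\qquad L=\Big\lceil \frac{9m}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil \frac{9m\ln L}{2\epsilon^2}\Big\rceil .$$

Each of $\delta$, $\kappa$ and $cm/\mathrm{OPT}$ is at most $\epsilon/3$. $\square$

**Remark 7.** The tickets need not be sold in order. Let ticket $\ell$ of each item cost $c2^\ell$, and let a buyer take any set of unsold tickets. This is the classical posted-price mechanism, with tickets in place of items.

In the proof above, let $Q_j$ be the highest ticket sold for item $j$, or $0$ if none is sold, and say that the roll sells out if $Q_j=L$. Now $\kappa=\mathrm{OPT}/(c2^L)$. The option considered for buyer $i$ costs at most $c2^{z_j+1}$ for item $j$. Moreover, $c2^{x_j+1}$ is at most $4c$ plus four times the revenue from item $j$. So expected utility plus four times expected revenue is at least $(1/6-\delta-\kappa)\mathrm{OPT}-4cm$. With the same $c$ and $K$ as before and only $L=\lceil\log_2(9m/\epsilon^2)\rceil$ tickets per item, the ratio is at least $1/24-\epsilon$.

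## 4 Replicable Pricing Upper Bound

In this section we prove Theorem 2. The welfare of a raffle cannot be estimated from samples, because it may be dominated by rare values. We therefore separate the buyers at a replicable quantile. The bundle price serves those above it, and the raffle is selected for those below it.

### 4.1 Algorithm

Let $\eta=\epsilon/100$. The two subroutines below use fresh samples, independent seeds, and parameters $\rho/2$ and $\beta/2$.

1. Apply Lemma 3 to the maximum of $b=\lceil2/\eta\rceil$ independent copies of $\mathrm{Opt}(v)$, obtaining $\tau$. This variable is a sum of $m$ elements of $\mathcal X$, so it lies in a known set $\mathcal Y$ of size at most $|\mathcal X|^m$.

2. By a fixed rule, choose a bundle price $p>\tau$ such that $(\tau,p]$ contains no element of $\mathcal X$. If $\tau=0$, output $p$ and a fixed default raffle.

3. Otherwise set
$$c=\frac{\eta^2\tau}{m},\qquad L=\Big\lceil\frac{4m}{\eta^3}\Big\rceil,\qquad K=\Big\lceil\frac{m\ln L}{\eta^2}\Big\rceil,\qquad H=\frac{\tau}{\eta^2}.$$
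Let $\mathcal E$ be the event that $v_i([m])\le\tau$ for all $i$. Let $W_\sigma(P,v)$ be the welfare of the raffle $(c,P)$ on profile $v$ in order $\sigma$, and put
$$s_\sigma(P,v)=\mathbb 1\{\mathcal E\}\cdot\min\{W_\sigma(P,v),H\}/H\in[0,1].$$

4. For a batch $Z$ of $b'=\lceil\eta^{-8}\ln(2|\Pi|)\rceil$ profiles, let $u(Z,P)$ be the minimum over $\sigma\in\Pi$ of the batch average of $s_\sigma(P,\cdot)$. Apply Lemma 4 to $\mathcal P=([L]^m)^K$ with $\gamma=\eta^4$, obtaining $\hat P$. Output $p$ and $(c,\hat P)$.

### 4.2 Analysis

Suppose that Step 1 succeeds. Then $\Pr[\mathrm{Opt}(v)\le\tau]^b\ge1/4$ and $b\Pr[\mathrm{Opt}(v)\ge\tau]\ge1/4$. Since $2/\eta\le b\le3/\eta$,

$$\Pr[\mathrm{Opt}(v)>\tau]\le\eta\qquad\text{and}\qquad\eta\tau\le12\,\mathrm{OPT}.\tag{4}$$

In particular $\Pr[\mathcal E]\ge1-\eta$. Let $D^\circ$ be $D$ conditioned on $\mathcal E$. This is again a product distribution, and we write $\mathrm{OPT}^\circ$ for its expected optimum. Call buyer $i$ *large* if $v_i([m])>\tau$, and let

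$$\mathrm{Tail}=\sum_i\mathbb E\big[v_i([m])\,\mathbb 1\{i\text{ is large}\}\big].$$

**Lemma 8.** *We have $\mathrm{OPT}\le\mathrm{OPT}^\circ+\mathrm{Tail}$. Posting the price $p$ for the grand bundle gives expected welfare at least $(1-\eta)\mathrm{Tail}$ in every order.*

*Proof.* Replace the valuation of each large buyer $i$ by an independent draw from $D_i^\circ$. The new profile has law $D^\circ$, and the optimum falls by at most the sum of $v_i([m])$ over the large buyers. This proves the first claim.

Exactly the large buyers want the bundle at price $p$, and none is indifferent. A large buyer obtains it if no other buyer is large. That event is independent of her valuation and has probability at least $1-\eta$. $\square$

**Lemma 9.** *If $\tau>0$, then $\mathrm{OPT}^\circ\le4\tau$ and $\mathbb E_{D^\circ}[(\mathrm{Opt}(v)-H)_+]\le5\eta^2\tau$.*

*Proof.* Under $D^\circ$, deleting buyer $i$ lowers the optimum by some $\Delta_i\ge0$. This is at most her value in the optimal allocation, so $\Delta_i\le\tau$ and $\sum_i\Delta_i\le\mathrm{Opt}(v)$. The Efron–Stein inequality gives

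$$\mathrm{Var}(\mathrm{Opt}(v))\le\sum_i\mathbb E[\Delta_i^2]\le\tau\,\mathrm{OPT}^\circ .$$

If $\mathrm{OPT}^\circ=t\tau$ with $t>4$, Chebyshev's inequality gives $\Pr_{D^\circ}[\mathrm{Opt}(v)\le\tau]\le t/(t-1)^2<4/9$. But this event is contained in $\mathcal E$, so by (4) its probability under $D^\circ$ is at least $1-\eta$. Hence $\mathrm{OPT}^\circ\le4\tau$ and $\mathbb E_{D^\circ}[\mathrm{Opt}(v)^2]\le20\tau^2$. The second claim follows from $(y-H)_+\le y^2/(4H)$. $\square$

*Proof of Theorem 2.*

**Correctness.** With probability at least $1-\beta$ both subroutines succeed, and we assume that they do. Suppose first that $\tau>0$, and define

$$V(P)=H\min_{\sigma\in\Pi}\mathbb E_D[s_\sigma(P,v)].$$

The expected welfare of $(c,P)$ under $D$ is at least $V(P)$ in every order in $\Pi$.

Apply Lemma 6 to $D^\circ$. Our parameters give $\delta\le\eta$ and $cm=\eta^2\tau$, and Lemma 9 gives $\kappa\le4\tau/(cL)\le\eta$. So some list $P^*$ has expected welfare at least $(1/6-2\eta)\mathrm{OPT}^\circ-\eta^2\tau$ under $D^\circ$ in every order. By (1) and Lemma 9, truncation at $H$ loses at most $5\eta^2\tau$. Since $\Pr[\mathcal E]\ge1-\eta$,

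$$V(P^*)\ge(1/6-3\eta)\mathrm{OPT}^\circ-6\eta^2\tau .$$

The expected maximum of $|\Pi|$ centered averages, each of $b'$ independent $[0,1]$ variables, is at most $\sqrt{\ln|\Pi|/(2b')}\le\eta^4$. Thus every $P$ satisfies

$$V(P)/H-\eta^4\le\mathbb E[u(Z,P)]\le V(P)/H .$$

Lemma 4 now gives $V(\hat P)\ge V(P^*)-2\eta^4H=V(P^*)-2\eta^2\tau$. By (4), the output raffle has expected welfare at least

$$(1/6-3\eta)\mathrm{OPT}^\circ-96\eta\,\mathrm{OPT}.$$

This also holds if $\tau=0$, since then $\mathrm{OPT}^\circ=0$. By Lemma 8, the mixture has expected welfare at least

$$\frac{1-\eta}{7}\mathrm{Tail}+\frac67\Big(\frac16-3\eta\Big)\mathrm{OPT}^\circ-96\eta\,\mathrm{OPT}\ \ge\ \Big(\frac17-99\eta\Big)\mathrm{OPT}.$$

**Replicability.** Two runs with the same seed obtain the same $\tau$ with probability at least $1-\rho/2$. Given a common $\tau$, they have the same $p$ and $c$ and apply Lemma 4 to the same problem. They then select the same list with probability at least $1-\rho/2$.

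**Sample complexity.** Step 1 uses $b$ times the bound of Lemma 3, and $\log^*|\mathcal Y|=O(\log^*|\mathcal X|+\log^*m)$. Step 4 uses $O(b'\eta^{-8}\rho^{-2}\log^2(|\mathcal P|/\beta))$ profiles, where $\ln|\mathcal P|=Km\ln L=O(m^2\eta^{-2}\ln^2L)$. These add up to the stated bound. $\square$

## 5 Replicable Pricing Lower Bounds

In this section buyers arrive in the order $1,\dots,N$, and we fix an $(\alpha,\rho,1/20)$-learner with $\rho\le1/20$. We may assume that it uses $n\ge1$ samples. For a seed $r$ and a policy $\varphi$, let $f_{r,\varphi}(D)$ be the probability over the samples that the learner outputs $\varphi$. For each seed there are finitely many possible outputs, and replicability says that

$$\mathbb E_r\sum_\varphi f_{r,\varphi}(D)\big(1-f_{r,\varphi}(D)\big)\le\rho .\tag{5}$$

### 5.1 The number of items

We construct a smooth family of instances in which each policy is competitive only on an exponentially small set. We then use the connection between replicability and isoperimetry developed by Hopkins et al. [HIK⁺24].

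Let $N=\lceil12/\alpha\rceil$. Choose Lipschitz functions $a_1,\dots,a_N:\mathbb R\to[0,\pi/2]$ such that $p_i=\sin^2a_i$ has two properties:

- The mean of $p_i$ under the standard Gaussian is $2^{-i}$.
- If $p_{i+1}(t)>0$, then $p_i(t)=1$.

For example, let $a_i$ be a narrow linear ramp from $0$ to $\pi/2$ near the upper $2^{-i}$-quantile, shifted to make the mean exact. The Euclidean Lipschitz constant $\Lambda$ of $(a_1,\dots,a_N)$ depends only on $\alpha$.

For $\theta\in\mathbb R^m$, let $D_\theta$ be the additive instance in which buyer $i$ values item $j$ at $X_{ij}=2^i$ with probability $p_i(\theta_j)$ and at $0$ otherwise, all independently. Let $\nu$ be the standard Gaussian measure on $\mathbb R^m$.

**Lemma 10.** *There is a constant $\xi>0$, depending only on $\alpha$, such that for large $m$ every policy is $\alpha$-competitive for $D_\theta$ only on a set of $\nu$-measure at most $e^{-2\xi m}$.*

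*Proof.* Draw $\theta\sim\nu$ and then the values, and put $X_{0j}=1$. The sequences $(X_{ij})_{i=0}^N$ are independent across $j$. At each step a sequence either doubles or drops to zero, with equal probability, so it is a martingale.

Let $T_j$ be the time at which the policy allocates item $j$, or $N$ if it never does. Its welfare is $W\le\sum_jX_{T_j,j}$. Put $\lambda=2^{-N}$. Given the past, the next values of different items are independent, so $\prod_j(1+2\lambda X_{\min\{i,T_j\},j})$ is a martingale in $i$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E[e^{\lambda W}]\le(1+2\lambda)^m\le e^{2\lambda m}.$$

By the inequalities of Jensen and Markov, $\mathbb E[W\mid\theta]\ge3m$ has probability at most $e^{-\lambda m}$.

The expected optimum of $D_\theta$ is $\sum_j\mathbb E[\max_{i\ge1}X_{ij}\mid\theta_j]$. Its terms are i.i.d., lie in $[0,2^N]$ and have mean $(N+1)/2$. By Hoeffding's inequality, the sum is at least $mN/4\ge3m/\alpha$ except with probability $e^{-\Omega_\alpha(m)}$. The policy can be $\alpha$-competitive only on one of these two exceptional events. $\square$

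*Proof of Theorem 3.* Write $f_{r,\varphi}(\theta)$ for $f_{r,\varphi}(D_\theta)$. Bernoulli laws with parameters $\sin^2a$ and $\sin^2a'$ have Hellinger affinity $\cos(a-a')$. Affinities multiply over independent coordinates, and squared total variation distance is at most one minus the squared affinity. Hence

$$|f_{r,\varphi}(\theta)-f_{r,\varphi}(\theta')|\le\Lambda\sqrt n\,\|\theta-\theta'\|_2 .$$

For a fixed seed, let $A_\varphi=\{f_{r,\varphi}\ge3/4\}$ and $B_\varphi=\{f_{r,\varphi}>1/2\}$. The sets $B_\varphi$ are disjoint. Each contains the $h$-neighborhood of $A_\varphi$, where $h=1/(5\Lambda\sqrt n)$. Call $\varphi$ *narrow* if $\nu(B_\varphi)\le e^{-\xi m}$. At most $e^{\xi m}$ policies are not narrow.

Over random $r$ and $\theta$, we bound three events.

- By (5), $\theta$ lies in no $A_\varphi$ with probability at most $4\rho$.
- By correctness, $\theta$ lies in $A_\varphi$ for a policy that is not $\alpha$-competitive for $D_\theta$ with probability at most $1/15$.
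- By Lemma 10, some policy that is not narrow is $\alpha$-competitive for $D_\theta$ with probability at most $e^{-\xi m}$.

Consequently, for large $m$,

$$\mathbb E_r\sum_{\varphi\text{ narrow}}\nu(A_\varphi)\ge\frac12,\qquad\mathbb E_r\sum_\varphi\nu(B_\varphi\setminus A_\varphi)\le4\rho .\tag{6}$$

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality gives $\Phi^{-1}(\nu(B_\varphi))\ge\Phi^{-1}(\nu(A_\varphi))+h$. For narrow $\varphi$ and large $m$, the left side is at most $-\sqrt{\xi m}$. Since $(\ln\Phi)'(t)\ge|t|$ for $t<0$,

$$\nu(B_\varphi)\ge\big(1+h\sqrt{\xi m}\big)\,\nu(A_\varphi).$$

Together with (6), this gives $h\sqrt{\xi m}\le8\rho$, that is, $n\ge\xi m/(40\Lambda\rho)^2$. $\square$

### 5.2 The ground set

We use Ramsey's theorem, in the manner of [ALMM19, CDFS19], to make the learner's average behavior depend only on relative order. We then show that it cannot distinguish an ordinary value from a rare, very large one.

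The proof uses two classical facts.

- By the Erdős–Rado theorem ([ER52], in the form stated in [ALMM19]), if $s>k\ge2$ and $T$ is at least a tower of height $k$ with top entry $3sq\log q$, then every $q$-coloring of the $k$-subsets of $[T]$ is constant on the $k$-subsets of some $s$-set.
- By Hilbert's inequality (see [MV74]), real sequences satisfy $\big|\sum_{t\ne y}\phi_t\psi_y/(y-t)\big|\le\pi\|\phi\|_2\|\psi\|_2$.

*Proof of Theorem 4.* Let $N=\lceil6/\alpha\rceil$, $\Gamma=200T/\alpha$ and $\mathcal X=\{0\}\cup\{\Gamma^y:y\in[T]\}$. We refer to positive values by their exponents, and we may assume $n\le T$.

Put $b=\lceil32n/\alpha\rceil$ and $d=bN$. Split a $d$-set $A\subseteq[T]$ into $N$ consecutive blocks of size $b$. In the instance $D_A$, buyer $i$ has a uniform exponent $Y_i$ from block $i$.

Let $\mathrm{acc}_\varphi(y_1,\dots,y_i)$ be the probability that $\varphi$ gives the item to buyer $i$ when the first $i$ exponents are $y_1,\dots,y_i$. Define

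$$G(A;y_1,\dots,y_i)=\mathbb E_r\sum_\varphi\big(f_{r,\varphi}(D_A)-2/3\big)_+\,\mathrm{acc}_\varphi(y_1,\dots,y_i).$$

The item is allocated at most once, so

$$\sum_{i=1}^N\mathbb E\,G(A;Y_1,\dots,Y_i)\le1/3 .\tag{7}$$

**Rare values must be accepted.** Fix $i$ and $y>\max A$. Modify $D_A$ by giving buyer $i$ the exponent $y$ with probability $1/(100n)$. All other values are at most $\Gamma^{y-1}$, so an $\alpha$-competitive policy for the modified instance satisfies

$$\mathbb E\,\mathrm{acc}_\varphi(Y_1,\dots,Y_{i-1},y)\ge\alpha-100n/\Gamma\ge\alpha/2 .$$

The two sample distributions are within distance $1/100$. Hence on $D_A$ the learner outputs a policy satisfying this inequality with probability at least $0.94$. Using $(f-2/3)_+\ge f/3-f(1-f)$ and (5), we obtain

$$\mathbb E\,G(A;Y_1,\dots,Y_{i-1},y)\ge\Big(\frac{0.94}{3}-\frac1{20}\Big)\frac\alpha2\ge\frac\alpha8 .\tag{8}$$

**A homogeneous set.** Let $\zeta=\alpha/(64d)$ and $h=\lceil e^{1+\pi/\zeta}\rceil$. A *pattern* consists of a buyer $i$, one position in each of the first $i-1$ blocks, and an integer $k$ with $(i-1)b\le k\le d$. A pattern and a $(d+1)$-set determine a value of $G$ as follows. Take $y_i$ to be the $(k+1)$-st smallest element, $A$ to be the other elements, and $y_1,\dots,y_{i-1}$ to be the elements of $A$ in the given positions. Color each $(d+1)$-set by the list of these values over all patterns, rounded down to multiples of $\zeta$.

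Suppose that there is a homogeneous set of size $dh+1$. Divide it into $d$ consecutive groups of size $h$, followed by a last element $y^*$. Let $A$ consist of the largest element of each group.

Fix $i$ and a prefix $\bar y=(y_1,\dots,y_{i-1})$ with one element from each of the first $i-1$ blocks of $A$. Let $g_k$ be the common rounded value of the corresponding pattern with parameter $k$.

**Passing one point changes little.** Fix $k>(i-1)b$, and index the elements of group $k$ by $[h]$ in increasing order. Let $A^t$ be $A$ with its $k$-th element replaced by element $t$ of that group.

The sample distributions of the instances $D_{A^t}$ are pairwise within distance $n/b<1/6$. So a policy with $f_{r,\varphi}(D_{A^t})>2/3$ for one $t$ has $f_{r,\varphi}(D_{A^t})>1/2$ for all $t$, and each seed has at most one such policy. For $t,y$ in group $k$ we can therefore write

$$G(A^t;\bar y,y)=\mathbb E_r[\phi_r(t)\psi_r(y)],\tag{9}$$

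where $\phi_r$ and $\psi_r$ take values in $[0,1]$ and $\phi_r$ varies by at most $n/b$.

The left side of (9) lies in $[g_k,g_k+\zeta)$ when $y>t$, and in $[g_{k-1},g_{k-1}+\zeta)$ when $y<t$. Multiply (9) by $1/(y-t)$ and sum over $t\ne y$. With $S=\sum_{y>t}1/(y-t)\ge h(\ln h-1)$, Hilbert's inequality gives

$$S\big(|g_k-g_{k-1}|-\zeta\big)\le\pi h .$$

Hence $|g_k-g_{k-1}|\le2\zeta$.

**Contradiction.** Let $y$ be the $k$-th element of $A$, lying in block $i$. By (9), moving that element of $A$ down within its group changes $G(A;\bar y,y)$ by at most $n/b$. Thus

$$G(A;\bar y,y)\ge g_k-\frac nb\ge g_d-2(d-1)\zeta-\frac nb\ge G(A;\bar y,y^*)-\frac\alpha{16}.$$

Averaging over the prefix and $y$ and using (8), each term of (7) is at least $\alpha/16$. Their sum is then at least $3/8$, a contradiction.

So no homogeneous set of size $dh+1$ exists. For fixed $\alpha$, both this size and the number of colors are at most $2^{\mathrm{poly}(d)}$. The Erdős–Rado theorem gives $\log^*T=O_\alpha(d)=O_\alpha(n)$. $\square$

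## 6 Conclusion

For risk-neutral subadditive buyers who do not see the draw, one ticket price and a short list of winning numbers give a constant fraction of the optimal welfare. For a known order, such a mechanism, mixed with a bundle price, can be learned replicably from a number of samples polynomial in $m$ and $\log^*|\mathcal X|$. Both parameters are necessary in the worst case.

The right exponent of $m$ lies between $1$ and $4$ and remains open. We also do not know whether the loss from $1/6$ to $1/7$ is necessary, or whether a good raffle can be found efficiently. Our proof needs a list with more than $m$ entries, so it does not decide whether ordinary item prices, the case $K=1$, achieve a constant ratio.

## A Further related work

**Posted prices.** Feldman, Gravin and Lucier [FGL15] obtained the ratio $1/2$ with item prices for XOS buyers, a subclass of subadditive buyers. Lemma 6 follows their decomposition into revenue and utility and their use of an independent profile. The idea of letting a subadditive buyer imitate a random draw of her competition goes back to Feldman, Fu, Gravin and Lucier [FFGL13]. Inequality (2) is the individual-sample information bound from the study of generalization [BZV20], with the market in the role of the learning algorithm.

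**Sample-based prophet inequalities.** Dütting et al. [DKL⁺24] learn $(1/2-\epsilon)$-competitive item prices for XOS buyers from polynomially many samples, using a multi-item analogue of the median. Cristi and Zhang [CZ26] obtain the ratio $1/2$ for online allocation to XOS buyers from one sample. These results do not require replicability, and by Theorem 3 no single-sample learner with a constant ratio can be $(1/20)$-replicable with failure probability $1/20$ for large $m$.

## B Omitted proofs

*Proof of Lemma 4.* Let $\lambda=2\ln(2|\mathcal P|/\beta)/\gamma$ and $n=\lceil16\lambda^2/\rho^2\rceil$. Let $\hat U(P)$ be the empirical mean of $u(\cdot,P)$ on $n$ samples. The seed consists of independent standard exponential variables $E_P$, and the algorithm outputs the minimizer of $E_Pe^{-\lambda\hat U(P)}$.

**Correctness.** Given the samples, $P$ is output with probability proportional to $e^{\lambda\hat U(P)}$. So the output has empirical mean below $\max\hat U-\gamma/2$ with probability at most $|\mathcal P|e^{-\lambda\gamma/2}=\beta/2$. By Hoeffding's inequality and a union bound, $|\hat U-U|\le\gamma/4$ everywhere except with probability $\beta/2$. Outside these two events, the output is within $\gamma$ of the maximum.

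**Replicability.** Let $P^\circ$ minimize $E_Pe^{-\lambda U(P)}$. It does not depend on the samples, and its law is $\mu(P)\propto e^{\lambda U(P)}$. Put

$$\Delta_{P,P'}=\lambda\big(\hat U(P')-U(P')-\hat U(P)+U(P)\big).$$

Given the samples, both minimizers equal $P$ exactly when $E_{P'}>E_P\,e^{(\Delta_{P,P'})_+}\mu(P')/\mu(P)$ for all $P'\ne P$. This event has probability

$$\frac{\mu(P)}{\sum_{P'}\mu(P')\,e^{(\Delta_{P,P'})_+}} .$$

By Jensen's inequality, the output equals $P^\circ$ with probability at least $1/\mathbb E[e^{\Delta_+}]$, where the expectation is over the samples and independent $P,P'\sim\mu$.

Put $s=\lambda/\sqrt n\le\rho/4$. For fixed $P,P'$, we have $\mathbb E[e^\Delta]\ge1$, and Hoeffding's lemma gives $\mathbb E[e^{2\Delta}]\le e^{2s^2}$. Hence $\mathbb E[(e^\Delta-1)^2]\le e^{2s^2}-1\le4s^2$, and so $\mathbb E[e^{\Delta_+}]\le1+2s$. Each run therefore differs from $P^\circ$ with probability at most $2s\le\rho/2$, and two runs differ with probability at most $\rho$. $\square$
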